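# Minimax Regret of Nonparametric Adaptive Incentive Design in Smooth Games with Endogenous Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner posts linear incentives to $n$ agents and observes the equilibrium of a game whose marginal costs are perturbed by hidden shocks. The shocks are i.i.d., bounded and zero-mean, with unknown law. The game is strongly monotone, its marginal costs have $s$ bounded derivatives, and each cost term involves at most $\nu$ agents. No parametric model is given. Regret is the cumulative squared distance between an interior target and the equilibrium that the posted incentive induces in the shock-free game.

For $s>5+(n-\nu)/2$, we determine the minimax expected regret up to factors independent of the horizon $T$. It is $\sqrt T$, $\sqrt{T\log T}$ or $T^{(2s+D)/(4s+D)}$ according as an effective dimension $D$ is negative, zero or positive. Here $D=\nu$ for general games with $\nu\ge2$, $D=\nu-2$ for potential games, and $D=\nu-4$ for potential games whose shocks have a smooth positive density near zero. In the last class, regret of order $\sqrt T$ is attainable exactly when $\nu\le3$. Our policy for that class learns from a vanishing dither. Every policy that learns only from Gaussian probes of fixed variance is suboptimal there when $\nu\ge2$.

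## I. Introduction

Tolls, tariffs and subsidies let a planner influence agents whose actions it cannot prescribe. In the control-theoretic reading of such problems [4], the incentive is an input and the agents' equilibrium is the output to be regulated. When costs are private, the right input must be learned from responses, and each experiment moves the system away from the intended operating point. Regret measures the total price of this learning.

Ratliff and Fiez [5] estimated parametrized costs under persistent excitation, and Maheshwari et al. [6] adjusted incentives using observed externalities. Vasileiou, Zhang and Zhang [1] posed the Regret-Minimizing Adaptive Incentive Design (RAID) problem. For decoupled polynomial costs and exogenous measurement noise, they obtained almost-sure regret $O(T^{2/3}\log T)$. They named two open directions: interacting agents, and noise that is correlated with the responses. Their later paper [2] treats both for polynomial marginal costs and reaches $O(\sqrt T\log T)$ squared social-cost regret, assuming a large enough action space in the endogenous case. Linear-quadratic dynamic games are studied in [3]. These regret bounds concern costs with finitely many unknown parameters.

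Without a parametrization, the response equation is a nonparametric simultaneous equations model. Matzkin [7] and Berry and Haile [8] identified such models from the way the response density varies with an instrument, and Matzkin [9] constructed estimators. In one dimension, Horowitz [10] obtained the parametric estimation rate. In those works the instrument is not chosen and has no cost. Separately, a gradient structure is known to save two dimensions in the estimation of optimal transport maps [11], [12].

This paper finds the optimal regret when the agents interact, the noise is endogenous, and the costs are only known to be sufficiently smooth. There are two contributions.

First, we prove matching upper and lower bounds for three classes of games (Theorems 2 and 3). If each cost term involves at most $\nu$ agents, the rate is governed by an effective dimension. It equals $\nu$ in general (for $\nu\ge2$), $\nu-2$ if the game has a potential, and $\nu-4$ if in addition the shocks have a smooth positive density near zero. The lower bounds hold for every smoothness $s\ge2$. The upper bounds need condition (4) below, for which $s\ge6$ suffices when $\nu=n$. To our knowledge, the minimax regret was not known in any of these classes, and the saving of four dimensions has no counterpart in the works above.

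Second, we identify how the last saving is obtained. A small dither around the current incentive measures second derivatives of the estimation error. In a potential game, these derivatives form an elliptic system, from which the error at the target can be recovered. Policies that alternate between fixed Gaussian probing and exploitation without learning, as in [1], miss this information. For $\nu\ge3$ they lose a power of $T$, whatever estimator they use (Theorem 4).

The proofs borrow several ideas:

- Uniform probing is a designed version of the large-support arguments in [8], [13].
- Correcting a pilot estimate once, on fresh data, is standard in semiparametric statistics [14].
- Linear estimators are derived from a priori inequalities by duality in [15].
- The reduction from $n$ to $\nu$ variables follows [16], [17].
- The lower bounds use an uninformative price, as in [18].

**Notations.** We write $B_r$ for the open Euclidean ball of radius $r$ about the origin, $e_j$ for the coordinate vectors, and $\nabla F$ for the Jacobian of a map $F$. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_\theta$ is the $L^\theta$ norm. The norm $\|g\|_{C^j}$ is the largest supremum norm of a partial derivative of order at most $j$ of a component of $g$. The $L^2$ Sobolev spaces are $H^k$. Constants in $\lesssim$, $\gtrsim$ and $O(\cdot)$ depend only on the quantities $n,s,m,M,\mathcal X$ of Section II.

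## II. Problem Formulation

Each of $n$ agents chooses an action $x_i$ in a compact interval. Let $\mathcal X$ be the product of these intervals. The planner has a target in the interior of $\mathcal X$. After translation and scaling, the target is $x_{\rm des}=0$ and $[-1,1]^n\subset\mathcal X$. In round $t$, agent $i$ minimizes
$$\ell_i(x)-\big(p_i(t)+v_i(t)\big)x_i .$$
Here $\ell_i$ is a private nominal cost, $p(t)$ is the posted incentive, and $v(t)$ is a shock that the agents see and the planner does not. We count incentives as subsidies, so their sign is opposite to that in [1].

Let $F=(\partial_1\ell_1,\dots,\partial_n\ell_n)^\top$ be the vector of marginal costs. The planner knows integers $s\ge2$ and $1\le\nu\le n$, and constants $0<m<1<M$ with $\mathcal X\subset(-M,M)^n$, for which the next two assumptions hold.

**Assumption 1.** On $\mathcal X$, we have $F\in C^s$, $\|F\|_{C^s}\le M$ and $\frac12(\nabla F+\nabla F^\top)\succeq mI$. Each $F_i$ is a sum of functions of $x_i$ and at most $\nu-1$ other coordinates.

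**Assumption 2.** The shocks are i.i.d. over time, have mean zero, and take values in $[-M,M]^n$.

The choice $\nu=1$ gives decoupled agents, and $\nu=n$ allows arbitrary interactions. Shocks may be correlated across agents.

For a total subsidy $z\in\mathbb R^n$, the Nash equilibrium is the solution of the variational inequality $(F(x)-z)^\top(x'-x)\ge0$ for all $x'\in\mathcal X$. By strong monotonicity, there is exactly one solution $x^*(z)$, and it is $1/m$-Lipschitz in $z$ [19]. Moreover,
$$x^*(z)=x\iff F(x)=z,\qquad\text{for }x\in\operatorname{int}\mathcal X. \tag{1}$$

The planner observes $x(t)=x^*(p(t)+v(t))$, which may lie on the boundary. A policy chooses $p(t)$ from past observations and independent randomization. An oracle would post $p_{\rm des}=F(0)$. Following [1], the regret is
$$R_T=\sum_{t=1}^T\|x^*(p(t))-x_{\rm des}\|^2 . \tag{2}$$

**Remark 1.** Regret (2) charges the planner for its incentive and not for the realized shock, so the oracle has zero regret. Moving the *mean response* to the target is a different goal. When $F$ is nonlinear, it generally requires an incentive other than $p_{\rm des}$.

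Two further properties will affect the rate.

**Assumption 3.** The game has a potential, that is, $\nabla F$ is symmetric.

**Assumption 4.** On $B_{m/2}$, the shock law has a density $\mu\in C^{s-1}$ with $\mu\ge2^{-n}m$ and $\|\mu\|_{C^{s-1}}\le M$.

An instance consists of $F$ and a shock law. Let $\mathcal C_0$, $\mathcal C_1$ and $\mathcal C_2$ be the sets of instances satisfying Assumptions 1–2, 1–3 and 1–4, respectively. To the class $\mathcal C_k$ we attach
$$D=\nu-2k,\qquad \rho_D(T)=\begin{cases}\sqrt T,&D<0,\\ \sqrt{T\log T},&D=0,\\ T^{(2s+D)/(4s+D)},&D>0.\end{cases} \tag{3}$$
Decoupled games always have a potential, so we take $\nu\ge2$ whenever $k=0$. The upper bounds use the condition
$$s>2k+1+\frac{n-\nu}{2}. \tag{4}$$

**Problem (Nonparametric RAID).** For each class $\mathcal C_k$, find a policy that

1. estimates $F$ with strong consistency and has $R_T=o(T)$ almost surely, and
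2. attains the smallest possible order of $\sup_{\mathcal C_k}\mathbb E R_T$.

## III. Estimation of the Oracle Incentive

This section describes one epoch of the policy. Fix $k$ and assume (4). Epoch $l$ has the parameters
$$T_l=2^l,\quad N=\lceil\rho_D(T_l)\rceil,\quad \epsilon=\sqrt{\rho_D(T_l)/T_l},\quad h=\epsilon^{1/s},\quad \beta=\Big(\frac{\log N}{N}\Big)^{\frac1{2s+n}}. \tag{5}$$
All statements concern $l\ge l_0$, where $l_0$ is a sufficiently large constant of the class. The aim is to estimate $p_{\rm des}$ with mean squared error $O(\epsilon^2)$.

### A. A Pilot Estimate under Uniform Probing

A *uniform probe* is an incentive drawn uniformly from $Q=[-2M,2M]^n$. It makes an interior response independent of the shock.

**Lemma 1.** Let $x$ be the response to a uniform probe, and let $v$ be the shock in that round. If $g(x,v)$ is integrable and vanishes for $x\notin\operatorname{int}\mathcal X$, then
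$$|Q|\,\mathbb E\,g(x,v)=\mathbb E\int_{\mathcal X} g(x',v)\det\nabla F(x')\,dx'.$$

*Proof.* Given $v$, the total subsidy $z=p+v$ is uniform on $Q+v$. This set contains $[-M,M]^n\supset F(\mathcal X)$. Apply (1) and substitute $z=F(x')$. ∎

Let $\mathcal X_\beta$ be the set of points of $\mathcal X$ at distance at least $\beta$ from its boundary.

**Lemma 2.** From $N$ uniform probes, the planner can form an estimate $\hat F$ such that, with probability at least $1-N^{-2}$,
$$\|\hat F-F\|_{C^j(\mathcal X_\beta)}\lesssim\beta^{s-j},\qquad 0\le j\le s. \tag{6}$$
The estimate belongs to a fixed countable set of maps that satisfy Assumption 1, and also Assumption 3 if $k\ge1$.

*Proof.* See Section VI-A. ∎

The pilot $\hat p=\hat F(0)$ is not accurate enough, but $\hat F$ provides useful coordinates. Put $Y(x)=\hat F(x)-\hat p$ and $y(t)=Y(x(t))$. The map $Y$ is injective. By the equilibrium properties of Section II applied to $\hat F$, its inverse $X$ is defined on $B_{m/2}$ and takes values in $B_{1/2}$. The inverse function theorem gives $\|X\|_{C^s}\lesssim1$. On $B_{m/2}$, define
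$$w=(F-\hat F)\circ X,\qquad J=\det(I+\nabla w).$$
Then
$$F(X(y))=\hat p+y+w(y),\qquad p_{\rm des}=\hat p+w(0). \tag{7}$$
On the event (6), we have $\|w\|_{C^j}\lesssim\beta^{s-j}$. It remains to estimate $w(0)$.

### B. What the Responses Reveal

By Lemma 1 and (7), under a uniform probe $y(t)$ has density $J/|Q|$ on $B_{m/2}$. On that ball,
$$\mathbb E\big[\,p(t)-\hat F(x(t))\mid y(t)=y\,\big]=w(y). \tag{8}$$
Since $J=1+\operatorname{div}w+O(\|\nabla w\|^2)$, uniform probes measure both $w$ and $\operatorname{div}w$. A dither measures one more derivative.

**Lemma 3.** Let $k=2$, suppose (6) holds, and let $\|\bar p-\hat p\|\le m/8$. Under the incentive $\bar p+\Delta$ with $\|\Delta\|\le\epsilon$, the vector $y(t)-\Delta$ has a density $q_\Delta\lesssim1$ on $B_{m/5}$.

From $N$ rounds at the incentive $\bar p$, the planner can form a function $\hat q$ such that, with probability at least $1-N^{-2}$,
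$$\Big|\frac{q_{\epsilon e_j}-q_{-\epsilon e_j}}{2\epsilon}-\operatorname{div}(\hat q\,\partial_jw)\Big|\lesssim\epsilon+\beta^{2s-3}\quad\text{on }B_{m/8},\quad 1\le j\le n. \tag{9}$$
It belongs to a fixed countable set of functions with $\hat q\gtrsim1$ and $\|\hat q\|_{C^{s-1}}\lesssim1$ on $B_{m/8}$.

*Proof.* See Section VI-B. ∎

Accordingly, define
$$\mathcal L_0w=0,\qquad \mathcal L_1w=\operatorname{div}w,\qquad \mathcal L_2w=\big(\operatorname{div}(\hat q\,\partial_jw)\big)_{j=1}^n .$$

### C. Correcting the Pilot

Let $V$ equal $1$, $\log(e/h)$ or $h^{-D}$ according as $D<0$, $D=0$ or $D>0$. The next lemma expresses $w(0)$ through the quantities that the responses reveal. It is the only step that uses the potential.

**Lemma 4.** There are matrix-valued functions $\Gamma$ and $\Lambda$, vanishing outside $B_{m/8}$ and determined by $l$, $\hat F$ and (if $k=2$) $\hat q$, such that
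$$\|\Gamma\|_2^2+\|\Lambda\|_2^2\lesssim V,\qquad \|\Gamma\|_1+\|\Lambda\|_1\lesssim1, \tag{10}$$
and, for every instance in $\mathcal C_k$,
$$\Big\|w(0)-\int\Gamma\,\mathcal L_kw-\int\Lambda w\Big\|\lesssim h^s. \tag{11}$$

*Proof.* See Section VI-C. ∎

The pilots take countably many values, so these weights can be fixed in advance for each value. No measurability question arises.

The correction uses two fresh blocks of rounds. Block $\mathcal I$ consists of $N$ uniform probes. Block $\mathcal I'$ has $T_l$ rounds. If $k\le1$, its incentive is $\bar p$. If $k=2$, its incentive is $\bar p+\epsilon\xi(t)$, with $\xi(t)$ i.i.d. uniform on $\{\pm e_1,\dots,\pm e_n\}$. Set
$$S=\frac{|Q|}{N}\sum_{t\in\mathcal I}\Lambda(y(t))\big(p(t)-\hat F(x(t))\big),\qquad S_0=0,$$
$$S_1=\frac{|Q|}{N}\sum_{t\in\mathcal I}\Gamma(y(t))-\int\Gamma,\qquad S_2=\frac{n}{\epsilon T_l}\sum_{t\in\mathcal I'}\Gamma\big(y(t)-\epsilon\xi(t)\big)\,\xi(t).$$
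The corrected estimate is
$$\check p_l=\text{the projection of }\ \hat p+S+S_k\ \text{ onto }[-M,M]^n. \tag{12}$$

**Theorem 1.** Assume (4). Let $\bar p$ be chosen from the data available once $\hat F$ is formed, with $\|\bar p-\hat p\|\le m/8$. Then $\mathbb E\|\check p_l-p_{\rm des}\|^2\lesssim\epsilon^2$, uniformly over $\mathcal C_k$.

*Proof.* We first check that
$$V/N\lesssim\epsilon^2,\qquad \beta^{2s-1-k}\lesssim\epsilon. \tag{13}$$
The first bound follows by substituting (3) into (5) in each of the three cases. For the second, let $D_+=\max\{D,0\}$ and note that $\epsilon\ge N^{-s/(2s+D_+)}$. It suffices to show that $(2s-1-k)/(2s+n)>s/(2s+D_+)$. Since $\nu\le D_++2k$,
$$\begin{aligned}(2s-1-k)(2s+D_+)-s(2s+n)&\ge(s-1-k)(2s+D_+)-s(2k+n-\nu)\\&\ge2s\Big(s-1-2k-\frac{n-\nu}2\Big),\end{aligned}$$
and the last expression is positive by (4).

Condition on all rounds before the two blocks. Suppose that (6) holds, and (9) too if $k=2$. By (8) and (10),
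$$\mathbb ES=\int\Lambda wJ=\int\Lambda w+O(\beta^{2s-1}).$$
For $k=1$, we have $\mathbb ES_1=\int\Gamma(J-1)=\int\Gamma\mathcal L_1w+O(\beta^{2s-2})$. For $k=2$, (9) gives
$$\mathbb ES_2=\sum_j\int\Gamma e_j\,\frac{q_{\epsilon e_j}-q_{-\epsilon e_j}}{2\epsilon}=\int\Gamma\mathcal L_2w+O(\epsilon+\beta^{2s-3}).$$
By (7), (11) and (13), the bias of $\hat p+S+S_k$ is $O(\epsilon)$.

Within each block the summands are i.i.d. The densities involved and the vectors $p(t)-\hat F(x(t))$ are bounded. Hence $S$ and $S_1$ have variance $O(V/N)$, and $S_2$ has variance $O(V/(\epsilon^2T_l))=O(V/N)$. By (13), these variances are $O(\epsilon^2)$.

The projection in (12) does not increase the error and keeps it bounded. The excluded events have probability at most $2N^{-2}\le2/T_l\lesssim\epsilon^2$. ∎

## IV. A Minimax Algorithm for Adaptive Incentive Design

Block $\mathcal I'$ takes up almost the whole epoch, so its center must be more accurate than the pilot. We center it at the corrected estimate of the preceding epoch.

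> **Algorithm 1** (Nonparametric RAID for the class $\mathcal C_k$)
>
> Set $\check p_{l_0-1}=0$. For $l=l_0,l_0+1,\dots$, with the parameters (5):
>
> 1. Issue $N$ uniform probes, and form $\hat F$ and $\hat p$.
> 2. Let $\bar p$ be the projection of $\check p_{l-1}$ onto the closed ball of radius $m/8$ about $\hat p$.
> 3. If $k=2$, post $\bar p$ for $N$ rounds and form $\hat q$.
> 4. Issue $N$ further uniform probes (block $\mathcal I$).
> 5. For $T_l$ rounds, post $\bar p$ if $k\le1$, and $\bar p+\epsilon\xi(t)$ if $k=2$ (block $\mathcal I'$).
> 6. Compute $\check p_l$ by (12).

The next two theorems are the main result.

**Theorem 2.** Let $k\in\{0,1,2\}$ and assume (4). Algorithm 1 satisfies
$$\sup_{\mathcal C_k}\mathbb ER_T\lesssim\rho_{\nu-2k}(T)\qquad\text{for all }T\ge2.$$
On every instance in $\mathcal C_k$, almost surely, $\hat F\to F$ uniformly on $\mathcal X$ and $R_T=o\big(\rho_{\nu-2k}(T)\log^2T\big)$.

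**Theorem 3.** Let $s\ge2$ and $k\in\{0,1,2\}$, with $\nu\ge2$ if $k=0$. For all $T\ge2$, every policy satisfies
$$\sup_{\mathcal C_k}\mathbb ER_T\gtrsim\rho_{\nu-2k}(T),$$
even if it knows $T$. For $k\le1$, the bound holds even if the policy knows the shock law. For $k=0$, it also holds when that law is required to satisfy Assumption 4.

*Proofs.* See Sections VI-D and VI-E. ∎

**Remark 2.** The three rates have a common explanation. Regret of order $N$ buys a measurement of $w$ and $\mathcal L_kw$ with noise of order $N^{-1/2}$. For $k\ge1$, the potential makes these quantities control the $H^k$ norm of $w$ near the target. Evaluation at a point is bounded on $H^k(\mathbb R^\nu)$ exactly when $\nu<2k$. Without a potential, the error can be a small volume-preserving swirl, which the Jacobian determinant does not detect.

We now compare with the architecture of Algorithm 1 in [1], where it is run agent by agent, and of Algorithm 1 in [2]. Call a policy *switching* if in each round it does one of two things:

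- It decides to probe, draws $p(t)$ afresh from $\mathcal N(0,\sigma^2I)$ with a fixed $\sigma>0$, and retains the observation.
- It posts any incentive and discards the response.

Its estimator and schedule are arbitrary.

**Theorem 4.** For $s\ge2$ and $T\ge2$, every switching policy has $\sup_{\mathcal C_2}\mathbb ER_T\gtrsim\rho_{\nu-2}(T)$, with a constant that also depends on $\sigma$.

*Proof.* See Section VI-F. ∎

The ratio $\rho_{\nu-2}(T)/\rho_{\nu-4}(T)$ equals $\sqrt{\log T}$ for $\nu=2$ and grows polynomially for $\nu\ge3$.

## V. Examples

Under (4), Theorems 2 and 3 give the following orders of minimax regret.

| $\nu$ | General games ($\mathcal C_0$) | Potential games ($\mathcal C_1$) | With Assumption 4 ($\mathcal C_2$) |
|---|---|---|---|
| 1 | same class as $\mathcal C_1$ | $\sqrt T$ | $\sqrt T$ |
| 2 | $T^{\frac{2s+2}{4s+2}}$ | $\sqrt{T\log T}$ | $\sqrt T$ |
| 3 | $T^{\frac{2s+3}{4s+3}}$ | $T^{\frac{2s+1}{4s+1}}$ | $\sqrt T$ |
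| 4 | $T^{\frac{2s+4}{4s+4}}$ | $T^{\frac{2s+2}{4s+2}}$ | $\sqrt{T\log T}$ |
| 5 | $T^{\frac{2s+5}{4s+5}}$ | $T^{\frac{2s+3}{4s+3}}$ | $T^{\frac{2s+1}{4s+1}}$ |

The first row covers the decoupled agents of [1], now with endogenous shocks and no polynomial model. The agents can be treated one at a time, so $s\ge4$ suffices.

The second row covers network games with costs $\ell_i=\phi_i(x_i)+\sum_j\phi_{ij}(x_i,x_j)$. If both ends of each edge bear the same edge cost, the game has a potential. If they may value the edge differently, the minimax exponent exceeds $1/2$.

More generally, suppose each group $G$ of at most $\nu$ agents has a cost $\phi_G(x_G)$ borne by all its members. Then $\sum_G\phi_G$ is a potential. Under Assumption 4, the $\sqrt T$ rate holds for groups of three and is first lost at groups of four.

## VI. Proofs

Fix $K\in C_c^\infty(-1,1)$ with integral one and vanishing moments of orders $1,\dots,s-1$. Write $K_b(u)=b^{-1}K(u/b)$ and $\mathbf K_b(u)=\prod_{i=1}^nK_b(u_i)$. On boxes and balls of fixed size we use the standard interpolation inequality
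$$\|g\|_{C^j}\lesssim\beta^{-j}\|g\|_\infty+\beta^{d-j}\|g\|_{C^d},\qquad 0\le j\le d\le s. \tag{14}$$

### A. Proof of Lemma 2

For $x\in\mathcal X_\beta$, define
$$G_0(x)=\frac{|Q|}N\sum_t\mathbf K_\beta(x(t)-x),\qquad G_1(x)=\frac{|Q|}N\sum_t\mathbf K_\beta(x(t)-x)\,p(t).$$
Only interior responses contribute, and for these $p(t)=F(x(t))-v(t)$. Lemma 1 gives $\mathbb EG_0(x)=\det\nabla F(x)+O(\beta)\ge m^n-O(\beta)$ and
$$\mathbb E\big[G_1(x)-F(x)G_0(x)\big]=\int\mathbf K_\beta(u)\,\big(F(x+u)-F(x)\big)\det\nabla F(x+u)\,du .$$
The difference $F(x+u)-F(x)$ is $C^s$ and vanishes at $u=0$, and the determinant is $C^{s-1}$. Their product is therefore a polynomial of degree at most $s-1$ without constant term, plus $O(\|u\|^s)$. Hence the integral is $O(\beta^s)$.

Each summand has size and variance $O(\beta^{-n})$, and $\sqrt{\log N/(N\beta^n)}=\beta^s$. Take a grid of mesh $\beta^s$ in $\mathcal X_\beta$. Its size is polynomial in $N$. By Bernstein's inequality and a union bound, with probability at least $1-N^{-2}$,
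$$\|G_1-FG_0\|\lesssim\beta^s\quad\text{and}\quad G_0\ge m^n/2\qquad\text{on the grid.}$$

Fix a countable, uniformly dense subset of the admissible marginal costs. Let $\hat F$ be its first element for which the maximum of $\|G_1-\hat FG_0\|$ over the grid is within $\beta^s$ of the infimum. On the event above, $\|\hat F-F\|\lesssim\beta^s$ on the grid. Both maps are Lipschitz, so the bound extends to $\mathcal X_\beta$. Now (14) gives (6). ∎

### B. Proof of Lemma 3

Let $y\in B_{m/4}$. By (1) and (7), under the incentive $\bar p+\Delta$ we have $y(t)=y$ exactly when
$$v(t)=\hat p-\bar p-\Delta+y+w(y).$$
This vector has norm at most $3m/8+\epsilon+O(\beta^s)<m/2$, so Assumption 4 applies. A change of variables gives
$$q_\Delta(y)=\mu\big(\hat p-\bar p+y+w(y+\Delta)\big)\,J(y+\Delta),\qquad y\in B_{m/5}. \tag{15}$$
In particular, $q_\Delta\lesssim1$, $q_0\gtrsim1$ and $\|q_0\|_{C^{s-1}}\lesssim1$.

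Estimate $q_0$ on $B_{m/8}$ by $N^{-1}\sum_t\mathbf K_\beta(y(t)-y)$. The bias is $O(\beta^{s-1})$. As in Section VI-A, with probability at least $1-N^{-2}$ the random error is $O(\beta^s)$ on a grid of mesh $\beta^s$. Take a countable dense subset of the functions obeying the bounds just found for $q_0$. Let $\hat q$ be its first element whose maximum distance to the estimate on the grid is within $\beta^s$ of the infimum. By (14),
$$\|\hat q-q_0\|_{C^j(B_{m/8})}\lesssim\beta^{s-1-j},\qquad j=0,1. \tag{16}$$

In what follows, $\mu$ and $\nabla\mu$ are evaluated at $\hat p-\bar p+y+w(y)$. Since $s\ge6$, (15) has bounded second derivatives in $\Delta$. Therefore
$$\frac{q_{\epsilon e_j}-q_{-\epsilon e_j}}{2\epsilon}=J\,\nabla\mu^\top\partial_jw+\mu\,\partial_jJ+O(\epsilon).$$
The bounds $\|w\|_{C^1}\lesssim\beta^{s-1}$ and $\|w\|_{C^2}\lesssim\beta^{s-2}$ give
$$J=1+O(\beta^{s-1}),\qquad \partial_jJ=\operatorname{div}\partial_jw+O(\beta^{2s-3}).$$
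With (15) and (16), they also give $\hat q=\mu+O(\beta^{s-1})$ and $\nabla\hat q=\nabla\mu+O(\beta^{s-2})$. Substituting these into
$$\operatorname{div}(\hat q\,\partial_jw)=\nabla\hat q^\top\partial_jw+\hat q\operatorname{div}\partial_jw$$
proves (9). ∎

### C. Proof of Lemma 4

We need an approximation of evaluation at the target, and an elliptic estimate.

**Lemma 5.** Fix $h_0\in(0,1]$ and let $h\le h_0$. There is a smooth function $\mathcal K$, supported in $[-h_0,h_0]^n$, with $\|\mathcal K\|_1\lesssim1$ and $\|\mathcal K\|^2_{H^{-k}(\mathbb R^n)}\lesssim V$, such that
$$\Big|g(0)-\int\mathcal Kg\Big|\lesssim h^s\|g\|_{C^s}$$
whenever $g\in C^s(\mathcal X)$ is a sum of functions of at most $\nu$ coordinates. The constants may depend on $h_0$.

*Proof.* Let $E_j$ evaluate at $x_j=0$, and let $I_j$ integrate against $K_{h_0}(x_j)$. Then
$$g(0)=\sum_{G\subset\{1,\dots,n\}}\ \prod_{j\in G}(E_j-I_j)\prod_{j\notin G}I_j\ g .$$
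The operator $E_j-I_j$ annihilates functions that do not depend on $x_j$. Hence the terms with $|G|>\nu$ vanish. In the other terms, replace each $E_j$ by integration against $K_h(x_j)$. By Taylor's theorem, this changes the sum by $O(h^s\|g\|_{C^s})$. The result is $\int\mathcal Kg$, where
$$\mathcal K(x)=\sum_{|G|\le\nu}\ \prod_{j\in G}(K_h-K_{h_0})(x_j)\prod_{j\notin G}K_{h_0}(x_j).$$
Clearly $\|\mathcal K\|_1\lesssim1$.

Expand $\mathcal K$ into products with $d\le\nu$ factors $K_h$ and $n-d$ factors $K_{h_0}$. The squared $H^{-k}$ norm of such a product is at most a constant times
$$\int_{\mathbb R^d}(1+\|\omega\|^2)^{-k}\prod_{j=1}^d|\widehat K(h\omega_j)|^2\,d\omega ,$$
where $\widehat K$ is the Fourier transform of $K$ and decays rapidly. This integral is $O(1)$, $O(\log(e/h))$ or $O(h^{2k-d})$ according as $d<2k$, $d=2k$ or $d>2k$. In each case it is $O(V)$. ∎

**Lemma 6.** For maps $W:B_{m/8}\to\mathbb R^{n'}$ with $n'\le n$, let
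$$(\mathcal PW)_j=\operatorname{div}(a\nabla W_j+b_jW),\qquad 1\le j\le n'.$$
Assume that $a$ is symmetric and uniformly positive definite, and that the matrices $a$ and $b_j$ are bounded in $C^1$. There are $r\in(0,m/8]$ and $C$, depending only on these bounds, $m$ and $n$, with the following property. If $W\in C^2(\overline B_r)$ and $\mathcal PW=f'+f''$ with $f'\in L^2$ and $f''\in L^\infty$, then $W=W'+W''$, where
$$\|W'\|_{H^2}\le C\|f'\|_2,\qquad \|W''\|_{C^1(B_{r/2})}\le C\big(\|f'\|_2+\|f''\|_\infty+\|W\|_2\big).$$
Unmarked norms are taken over $B_r$.

*Proof.* For $Z\in H_0^1(B_r)$, Poincaré's inequality gives $\|Z\|_2\le Cr\|\nabla Z\|_2$. The bilinear form of $-\mathcal P$ is therefore coercive when $r$ is small. By the Lax–Milgram theorem, $\mathcal PW'=f'$ has a solution in $H_0^1(B_r)$ with $\|W'\|_{H^1}\le C\|f'\|_2$. Each component solves the scalar equation
$$\operatorname{div}(a\nabla W_j')=f_j'-\operatorname{div}(b_jW').$$
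For such an equation on a ball, with Lipschitz coefficients and zero boundary values, the $H^2$ norm of the solution is bounded by the $L^2$ norms of the solution and the right side [20, Theorem 8.12]. This proves the first bound.

The remainder $W''=W-W'$ lies in $H^2(B_r)$ and solves $\mathcal PW''=f''$. Test this equation with $W''$ times a squared cutoff. This bounds $\|W''\|_{H^1(B_{3r/4})}$ by $C(\|f''\|_2+\|W''\|_2)$. Each component also satisfies
$$|\operatorname{tr}(a\nabla^2W_j'')|\le C\big(\|f''\|+\|W''\|+\|\nabla W''\|\big)\quad\text{almost everywhere}.$$

We now use interior $L^\theta$ regularity for scalar equations with continuous leading coefficients [20, Theorem 9.11 and Lemma 9.16]. For $2\le\theta<\infty$, an $L^\theta$ bound on the right side and on the solution gives an $L^\theta$ bound on its derivatives of order at most two on a smaller ball. The Sobolev embedding then raises the integrability of $\nabla W''$. Starting from $\theta=2$, a number of steps depending only on $n$ reaches $\theta>n$. A last embedding gives the $C^1$ bound on $B_{r/2}$. ∎

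*Proof of Lemma 4.* Suppose first that $k\ge1$. Both $F$ and $\hat F$ are gradients, so $F-\hat F=\nabla u$ for some $u$. Put $U=u\circ X$ and $A=(\nabla\hat F)\circ X$. The matrix $A$ is known, symmetric, uniformly positive definite and bounded in $C^{s-1}$. Since $\nabla X=A^{-1}$, the chain rule gives
$$w=A\nabla U .$$

For any field of this form with $U\in C^3$, we can write $\mathcal L_kw=\mathcal PW$ as follows.

- For $k=1$, take $a=A$, $b_1=0$, and let $W$ be $U$ minus its mean over $B_r$.
- For $k=2$, take $W=\nabla U$, $a=\hat qA$ and $b_j=\hat q\,\partial_jA$. This uses the identity $\partial_jw=A\nabla W_j+(\partial_jA)W$.

Here $r$ is the radius from Lemma 6, which is a constant of the class. In both cases $\|W\|_2\lesssim\|w\|_2$, by Poincaré's inequality when $k=1$. Every splitting $\mathcal L_kw=f'+f''$ therefore yields $w=w'+w''$ with
$$\|w'\|_{H^k(B_r)}\lesssim\|f'\|_2,\qquad \|w''\|_{L^\infty(B_{r/2})}\lesssim\|f'\|_2+\|f''\|_\infty+\|w\|_2 .$$

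Choose a constant $h_0\le1/2$ so small that $Y$ maps $[-2h_0,2h_0]^n$ into $B_{r/2}$, and take $\mathcal K$ from Lemma 5. Let $\zeta$ be a fixed smooth cutoff supported in this cube and equal to one on $[-h_0,h_0]^n$. Then $\|\zeta\,(w'\circ Y)\|_{H^k(\mathbb R^n)}\lesssim\|w'\|_{H^k(B_r)}$. Use the $H^{-k}$ bound on $\mathcal K$ for $w'$ and the $L^1$ bound for $w''$. For each coordinate $i$, this gives
$$\Big|\int\mathcal K\,(w_i\circ Y)\Big|\lesssim\mathcal N(\mathcal L_kw,w), \tag{17}$$
where
$$\mathcal N(f,w)=\inf_{f=f'+f''}\big(V^{1/2}\|f'\|_2+\|f''\|_\infty\big)+\|w\|_2 .$$

The function $\mathcal N$ is a seminorm on pairs of $L^2(B_r)$ fields. The integral in (17) is a linear functional on the subspace of pairs $(\mathcal L_kw,w)$ with $w=A\nabla U$ and $U\in C^3(\overline B_r)$. Neither the subspace nor the functional depends on $F$. By the Hahn–Banach theorem, the functional extends to all pairs with the same bound.

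The extension is continuous in $L^2$, so it has the form $\int\Gamma_if+\int\Lambda_iw$. Taking $f''=0$ in the infimum gives $\|\Gamma_i\|_2\lesssim V^{1/2}$ and $\|\Lambda_i\|_2\lesssim1$. Taking $f'=0$ gives $|\int\Gamma_if|\lesssim\|f\|_\infty$, that is, $\|\Gamma_i\|_1\lesssim1$. Let $\Gamma$ and $\Lambda$ have these rows. Then (10) holds, and for the true error $w$,
$$\int\Gamma\mathcal L_kw+\int\Lambda w=\int\mathcal K\,(F-\hat F).$$
Lemma 5, applied to the components of $F-\hat F$, gives (11).

For $k=0$, take $r=m/8$ and choose $h_0$ in the same way. Set $\Gamma=0$ and $\Lambda=(\mathcal K\circ X)(\det\nabla X)I$. Both claims follow from Lemma 5 by a change of variables. ∎

### D. Proof of Theorem 2

Write $\epsilon_l$ for the value of $\epsilon$ in epoch $l$. Steps 1, 3 and 4 take at most $3N$ rounds, each with bounded regret.

On the event (6), the ball in Step 2 contains $p_{\rm des}$. Hence $\|\bar p-p_{\rm des}\|\le\|\check p_{l-1}-p_{\rm des}\|$. The complementary event has probability at most $1/T_l$, and $\bar p$ is always bounded. Since $\|x^*(p)\|\le\|p-p_{\rm des}\|/m$, Theorem 1 bounds the expected regret of Step 5, for $l>l_0$, by a constant times
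$$T_l\big(\epsilon_{l-1}^2+\epsilon_l^2+1/T_l\big)\lesssim\rho_D(T_l).$$
The first epoch has constant length. Every later epoch that begins by time $T$ has $T_l\le2T$. The sequence $\rho_D(2^l)$ grows geometrically, so summing over epochs gives $\mathbb ER_T\lesssim\rho_D(T)$.

It follows that $\sum_{j\ge1}R_{2^j}/(j^2\rho_D(2^j))$ has finite expectation. Its terms therefore tend to zero almost surely. Since $R_T$ is nondecreasing, the almost-sure regret bound follows.

Finally, by the Borel–Cantelli lemma, (6) holds in all but finitely many epochs. In those epochs, the Lipschitz bounds give $\|\hat F-F\|\lesssim\beta$ on all of $\mathcal X$, and $\beta\to0$. ∎

### E. Proof of Theorem 3

We compare $F_0(x)=x$ with a perturbation of its first $\nu$ coordinates. In this subsection, $w:\mathbb R^\nu\to\mathbb R^\nu$ is smooth and compactly supported in $B_{1/8}$, and $\|w\|_{C^s}$ is at most a small constant. Put
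$$\Phi=\mathrm{id}+w,\qquad J=\det\nabla\Phi,\qquad \delta=\|w(0)\|\le1 .$$
Let $F_1$ act as $\Phi$ on the first $\nu$ coordinates and as the identity on the others.

Both games satisfy Assumption 1, and $F_1$ is $2$-Lipschitz. The map $\Phi$ is a diffeomorphism that preserves $B_{1/8}$ and fixes its complement. Checking the variational inequality shows that the equilibrium $x_i^*(z)$ of game $i$ is the projection of $F_i^{-1}(z)$ onto $\mathcal X$.

Give each game a shock law. Let $\mathsf H^2(p)=1-\int\sqrt{dP_0\,dP_1}$ be the squared Hellinger distance between the two laws of the response to $p$.

**Lemma 7.** If $\mathsf H^2(p)\le\kappa\|x_0^*(p)\|^2$ for all $p$, then every policy has $\mathbb ER_T\gtrsim\min\{T\delta^2,1/\kappa\}$ on one of the two instances.

*Proof.* For every $p$, we have $\|x_0^*(p)\|+2\|x_1^*(p)\|\ge\delta$. This is clear if either point is on the boundary. Otherwise $x_0^*(p)=p=F_1(x_1^*(p))$, and it follows from $\|F_1(0)\|=\delta$. Hence the regrets $R^0$ and $R^1$ that any sequence of $T$ incentives incurs in the two games satisfy $R^0+R^1\ge T\delta^2/5$.

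Let $\bar R=\min\{T\delta^2/10,\,1/(8\kappa)\}$ and $E=\{R^0\le\bar R\}$. On $E$, we have $R^1\ge\bar R$. Modify the policy as follows. In the first round in which its proposed incentive would raise the accumulated $R^0$ above $\bar R$, it posts $0$ instead, and it posts $0$ from then on. The event that no such round occurs has the same probability as $E$ under each instance.

For the modified policy, $\sum_t\mathsf H^2(p(t))\le1/8$ on every path. Let $Z_t$ be the likelihood ratio of instance 1 to instance 0 for the history up to round $t$, including the randomization. Under instance 0,
$$\sqrt{Z_t}\Big/\prod_{t'\le t}\big(1-\mathsf H^2(p(t'))\big)$$
is a martingale with mean one. Its denominator is at least $7/8$, so $\mathbb E_0\sqrt{Z_T}\ge7/8$. By Le Cam's inequality, the total variation distance between the two history laws is at most $\sqrt{1-(7/8)^2}<1/2$. Thus $\mathbb P_0(E^c)+\mathbb P_1(E)\ge1/2$, and $\mathbb E_0R_T+\mathbb E_1R_T\ge\bar R/2$. ∎

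*Step 1: the shock laws.* We choose them so that Lemma 7 applies with
$$\kappa\lesssim\|w\|^2_{H^k(\mathbb R^\nu)}. \tag{18}$$
Let $\chi\in C_c^\infty(-1,1)$ be even and nonnegative, with $\int\chi^2=1$. In instance 0, the shock coordinates are independent with density $\chi^2$.

In both instances, the last $n-\nu$ agents will have these same independent shocks. They contribute nothing to $\mathsf H$, so we work in $\mathbb R^\nu$. There we write $\mu_0(v)=\prod_{i\le\nu}\chi(v_i)^2$, and $p$ stands for the first $\nu$ coordinates of the incentive. The norm of the nominal response in game 0 is at least $\min\{\|p\|,1\}$. It therefore suffices to prove
$$\mathsf H^2(p)\lesssim\|w\|_{H^k}^2\min\{\|p\|^2,1\}.$$

Projection onto $\mathcal X$ cannot increase $\mathsf H$, so we compare the unprojected responses. If both shock laws equal $\mu_0$, these have densities $\mu_0(x-p)$ and $\mu_0(\Phi(x)-p)J(x)$. They agree outside $B_{1/8}$. Since $\sqrt{\mu_0}$ is bounded and Lipschitz,
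$$\mathsf H^2(p)\lesssim\|w\|_2^2+\|J-1\|_2^2\lesssim\|w\|_{H^1}^2. \tag{19}$$

*Case $k=0$.* Take $\chi$ constant and maximal on $[-\frac12,\frac12]$. Then $\chi(0)^2\in[\frac12,1]$, so Assumption 4 holds. Use $\mu_0$ in both instances, and require $J\equiv1$. For $\|p\|\le1/4$, the two densities coincide. For other $p$, the first bound in (19) gives $\mathsf H^2(p)\lesssim\|w\|_2^2$.

*Case $k=1$.* Take $\chi=0$ on $[-\frac12,\frac12]$. Use $\mu_0$ in both instances, and require $w$ to be a gradient. For $\|p\|\le1/4$, both densities vanish on $B_{1/8}$ and so coincide. For other $p$, apply (19).

*Case $k=2$.* Take $\chi$ as for $k=0$, and require $w$ to be a gradient. In instance 1, let the shock law be the image of $\mu_0$ under $\Phi$. With $\bar\mu=\mu_0(0)$, its density is
$$\mu_1=\mu_0+\bar\mu\,\eta,\qquad \eta=(J^{-1}-1)\circ\Phi^{-1}.$$
Its mean is $\int w\,\mu_0=\bar\mu\int w=0$, because $w$ is the gradient of a function that is constant outside a ball. (The fields chosen in Step 2 are gradients of compactly supported functions.) Also $\|\eta\|_{C^{s-1}}\lesssim\|w\|_{C^s}$ is small. Hence both instances lie in $\mathcal C_2$. The chain rule gives $\|\eta\|_2\lesssim\|\nabla w\|_2$ and $\|\nabla\eta\|_2\lesssim\|\nabla^2w\|_2$.

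For $\|p\|\le1/4$, apply the bijection $\Phi$ to the unprojected response. The resulting densities under instances 0 and 1 are
$$\mu_0(z-p)+\bar\mu\,\eta(z)\qquad\text{and}\qquad\mu_0(z-p)+\bar\mu\,\eta(z-p).$$
Both are at least $\bar\mu/2$ wherever they differ. Therefore
$$\mathsf H^2(p)\lesssim\|\eta-\eta(\cdot-p)\|_2^2\le\|p\|^2\|\nabla\eta\|_2^2\lesssim\|p\|^2\|w\|_{H^2}^2 .$$
For other $p$, use the triangle inequality through the instance $(F_1,\mu_0)$. With (19), it gives $\mathsf H^2(p)\lesssim\|w\|_{H^1}^2+\|\eta\|_2^2\lesssim\|w\|^2_{H^1}$. This proves (18) in all three cases.

*Step 2: the perturbation.* It remains to find an admissible $w$ with
$$T\delta^2\gtrsim\rho_D(T),\qquad \|w\|_{H^k}^2\lesssim1/\rho_D(T). \tag{20}$$
Let $\zeta\in C_c^\infty(B_{1/8})$ equal one on $B_{1/16}$, and let $c>0$ be a small constant.

*Case $k=0$.* Here $D=\nu\ge2$. The field $(\partial_2(x_2\zeta),-\partial_1(x_2\zeta),0,\dots,0)$ is divergence-free and equals $e_1$ on $B_{1/16}$. Its flow $\Psi_\tau$ preserves volume and satisfies $\|\Psi_\tau-\mathrm{id}\|_{C^s}\lesssim\tau$ for $0\le\tau\le1$. Put
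$$b=T^{-1/(4s+D)},\qquad \tau=cb^{s-1},\qquad \Phi(x)=b\,\Psi_\tau(x/b).$$
Then $J\equiv1$, $\|w\|_{C^s}\lesssim c$, $\delta=cb^s$ and $\|w\|_2^2\lesssim b^{2s+D}$. This gives (20).

*Case $k\ge1$.* Let $g=\nabla(x_1\zeta)$, which equals $e_1$ on $B_{1/16}$.

- If $D<0$, take $w=cT^{-1/4}g$.
- If $D>0$, take $w=cb^sg(\cdot/b)$ with $b=T^{-1/(4s+D)}$. Then $\delta=cb^s$ and $\|w\|_{H^k}^2\lesssim b^{2s+D}$.
- If $D=0$, take
$$w=\frac{\delta}{j_0}\sum_{j=1}^{j_0}g(2^j\,\cdot),\qquad j_0=\Big\lceil\frac{\log_2T}{8s}\Big\rceil,\qquad \delta=c\,(j_0/T)^{1/4}.$$

In the first two cases, $\|w\|_{C^s}\lesssim c$ and (20) is immediate. In the third, $\|w\|_{C^s}\lesssim\delta2^{sj_0}\lesssim c$. The $k$-th derivatives of the functions $g(2^j\cdot)$ are supported on annuli with disjoint interiors. They have equal $L^2$ norms because $\nu=2k$. Poincaré's inequality controls the lower derivatives, so $\|w\|_{H^k}^2\lesssim\delta^2/j_0\lesssim(Tj_0)^{-1/2}$. Since $T\delta^2=c^2(Tj_0)^{1/2}$, (20) holds.

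Lemma 7, (18) and (20) prove the lower bound. For $k\le1$, the two instances share their shock law, and for $k=0$ that law satisfies Assumption 4. This proves the remaining claims. ∎

### F. Proof of Theorem 4

Take the perturbation $w$ constructed above for $k=1$. Give both instances the shock law constructed for $k=0$. Both then belong to $\mathcal C_2$. By (19), each probe contributes squared Hellinger distance at most $\kappa\lesssim\|w\|_{H^1}^2$ to the retained history. The other rounds contribute nothing.

Let $\#_T$ be the number of probes. In instance 0, each probe has the same positive conditional expected regret. Hence $\mathbb E_0\#_T\le C_\sigma\mathbb E_0R_T$.

Repeat the proof of Lemma 7 for the retained history, with the event $E=\{R^0\le\bar R,\ \#_T\le\bar R\}$. The modified policy posts $0$ and stops probing as soon as either bound would be exceeded. The Hellinger terms again sum to at most $1/8$, so $\mathbb P_0(E^c)+\mathbb P_1(E)\ge1/2$. Markov's inequality yields
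$$(1+C_\sigma)\,\mathbb E_0R_T+\mathbb E_1R_T\ge\bar R/2\gtrsim\rho_{\nu-2}(T).\qquad∎$$

## VII. Concluding Remarks

For sufficiently smooth, strongly monotone games with bounded endogenous shocks, we have determined the minimax order of regret without a parametric cost model. The rate depends on the number of agents in a single interaction. A potential lowers the effective dimension by two. A smooth positive shock density near zero lowers it by two more, and a vanishing dither realizes this second saving where switching policies cannot.

Several questions remain open. Condition (4) is used only for the upper bounds, and we do not know whether the same rates hold below it, or for shock densities that are merely bounded above and below. The policy must know the class constants. Its regret constants may grow exponentially with $n$, and we make no claim about its computational cost.
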